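# Two replicates or three? Minimax estimation of the pair correlation function when the intensity has high peaks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many independent replicates of an inhomogeneous point process are needed to estimate its isotropic pair correlation function (PCF) at a positive lag when the unknown intensity may have high peaks. Two effective sample sizes, $n$ and $k\le n$, count the expected pairs after the intensity is normalized locally and by its maximum, respectively. We assume fourth-order weak dependence, a PCF of smoothness $\beta$, and a cubic window of volume at least $n^{1+\delta}$ for some $\delta>0$. Under a negative moment condition on the counts, which stationary log-Gaussian driving fields satisfy, the minimax mean absolute error is of order $n^{-\beta/(2\beta+1)}+k^{-1/2}$ with two replicates and $n^{-\beta/(2\beta+1)}$ with three. Without that condition, and for $k\ge n^\delta$, no fixed number of replicates improves on two. Under the condition, we also find the critical exponent for polynomial growth of the intensity above which no two-replicate estimator is consistent for every intensity, although a three-replicate estimator is. The lower bounds use intensities that vanish on part of the window.

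**MSC2020 subject classifications:** Primary 62M30, 62C20; secondary 60G55, 62G05.

**Keywords and phrases:** Cox process, estimating equations, incidental parameters, minimax rate, replicated point patterns.

## 1. Introduction

The pair correlation function (PCF) describes the dependence between the points of a pattern after variation in the intensity has been allowed for. With a single pattern, separating these two sources of variation requires a model or a smoothness assumption for the intensity $\lambda(\cdot)$. An estimate of $\lambda(\cdot)$ is then used to reweight the pairs of points, either individually (Baddeley et al., 2000; Jalilian et al., 2019) or through a global normalizing factor (Shaw et al., 2021).

Xu et al. (2020) showed that replication makes this step unnecessary. Their estimators compare pairs within a replicate with pairs between replicates, and are consistent on expanding windows with as few as two replicates. The intensity may be rough and may vanish on large sets. Apart from a condition ensuring enough pairs, it is only required to be bounded by a fixed constant.

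In this paper, we ask whether that bound can be dropped. It looks like a technical convenience, since a higher intensity produces more points. However, pair counts weight each region by its squared intensity. Shaw et al. (2021) point out that this weighting is favorable for Poisson processes. For clustered processes, it allows a few regions of high intensity to dominate the estimator. The obvious remedy is to give those regions less weight, but they have to be located from the same data whose clustering is being measured. We show that the resulting difficulty affects every estimator based on two replicates.

More specifically, we introduce two effective sample sizes $n$ and $k$ and determine the minimax rate in terms of them, for windows of volume at least $n^{1+\delta}$. With two replicates, the usual nonparametric rate in $n$ is accompanied by a term $k^{-1/2}$, which reflects the peaks of the intensity. A third replicate, used only to construct weights, removes this term under a negative moment condition. Without the condition, the term persists for every fixed number of replicates, provided that $k$ is at least a small power of $n$. Finally, the failure with two replicates also occurs for fixed intensities on $\mathbb R^d$, and we identify the growth exponent at which it begins.

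The closest minimax result that we know of is due to Mastrilli (2025), who gives a lower bound for the PCF of a stationary process with unit intensity. Our problem is one of incidental parameters (Neyman and Scott, 1948). On a logarithmic scale it resembles the repeated measurement model, in which two measurements identify the error distribution under mild conditions (Kotlarski, 1967; Evdokimov and White, 2012). That identification fails when the latent scale follows an improper power law. The mechanism is the reflection ambiguity of autocorrelations, familiar from crystallography (Patterson, 1944). Related failures of cancellation for power-law measures are studied by Jacobsen et al. (2009). Our main task is to realize this ambiguity with proper priors and with stationary isotropic driving fields.

## 2. Methodology

Let $X_1,\dots,X_m$ be independent and identically distributed point processes on a bounded window $D\subset\mathbb R^d$, $d\geq 1$. Their intensity $\lambda$ is integrable and is set to zero outside $D$. Write $N_i(B)$ for the number of points of $X_i$ in $B$, and $\lambda(B)=\int_B\lambda(x)\,dx$. We assume that the joint intensities of orders $j=2,3,4$ exist and equal
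$$\lambda(x_1)\cdots\lambda(x_j)\,g^{(j)}(x_1,\dots,x_j),\qquad\text{with } g^{(2)}(x,y)=g(\|x-y\|).$$
The target is $g(r)$ at a fixed lag $r>0$. A *cell* is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$, and $\Delta(x)$ is the cell containing $x$.

### 2.1. Weighted estimating equations

Fix a smoothness index $\beta>0$ and let $p=\lceil\beta\rceil-1$. For a bandwidth $h>0$, define the intervals $I_j=[r+2jh,\ r+(2j+1)h]$, $j=0,\dots,p$. Given a weight function $w$ with values in $(0,1]$, put
$$
S_j=\frac12\sum_{i=1}^2\sum_{u,v\in X_i}^{\ne}w(u)w(v)\,1(\|u-v\|\in I_j),
$$
$$
T_j(f)=\sum_{u\in X_1}\sum_{v\in X_2}w(u)w(v)\,1(\|u-v\|\in I_j)\,f(\|u-v\|).
$$
If $w$ is independent of $(X_1,X_2)$, Campbell's formula gives $\mathbb E[S_j-T_j(g)\mid w]=0$ for every $\lambda$. We therefore look for a polynomial $\hat P$ of degree at most $p$ such that
$$T_j(\hat P)=S_j,\qquad j=0,\dots,p. \tag{2.1}$$

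Suppose that every $T_j(1)$ is positive. For a polynomial $P$ of degree at most $p$, the average $T_j(P)/T_j(1)$ equals $P(t_j)$ for some $t_j\in I_j$. These nodes are at least $h$ apart, so Lagrange interpolation yields
$$|P(r)|\le (p+1)(2p+1)^p\max_j\frac{|T_j(P)|}{T_j(1)}. \tag{2.2}$$
Moreover, $P=0$ if all the averages vanish, and hence (2.1) has a unique solution. The estimator is $\hat P(r)$ truncated to $[0,M]$, where $M$ is the bound on $g$ in condition C1 below. It is set to zero if some $T_j(1)$ is zero.

### 2.2. Choice of weights

The two-replicate estimator $\hat g_2(r)$ uses $w\equiv1$. The three-replicate estimator $\hat g_3(r)$ uses
$$w(x)=\frac1{1+N_3(\Delta(x))}. \tag{2.3}$$
These weights need not estimate $1/\lambda$ consistently. They only have to bring the masses of all cells down to order one.

**Remark 2.1.** *The comparison of pairs within and between replicates in (2.1) is that of Xu et al. (2020). For $p=0$, and apart from truncation, $\hat g_2$ is their local constant estimator with $m=2$ and a one-sided uniform kernel. For $p\ge1$, we use separated intervals so that (2.2) holds however irregular the intensity is.*

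## 3. Asymptotic properties

For $f\ge0$ and an interval $I$, define
$$A_f(I)=\iint f(x)f(y)\,1(\|x-y\|\in I)\,dx\,dy,\qquad \tilde\lambda(x)=\frac{\lambda(x)}{1+\lambda(\Delta(x))}.$$
We use the following conditions. The bounds on $g^{(3)}$ and $g^{(4)}$ are needed only where $\lambda$ is positive at all arguments.

**[C1]** The functions $g,g^{(3)},g^{(4)}$ are bounded by $M$, and $|g(t)-1|\le M(1+t)^{-d-1}$. If $\|x-y\|\le2r$ and $\|x'-y'\|\le 2r$, then
$$\big|g^{(4)}(x,y,x',y')-g(\|x-y\|)g(\|x'-y'\|)\big|\le M(1+\|x-x'\|)^{-d-1}.$$

**[C2]** There is a polynomial $P_0$ of degree at most $p$ such that $|g(t)-P_0(t)|\le M|t-r|^\beta$ on $[r/2,3r/2]$.

**[C3]** For every interval $I\subset[r/2,3r/2]$,
$$\text{(a)}\quad A_{\tilde\lambda}(I)\ge n|I|;\qquad\qquad\text{(b)}\quad A_\lambda(I)\ge k\|\lambda\|_\infty^2|I|.$$

**[V]** For every cell $\Delta$,
$$\mathbb E\left[\left(\frac{1+\lambda(\Delta)}{1+N_1(\Delta)}\right)^4\right]\le M.$$

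Conditions C1 and C2 express weak dependence and smoothness. In C3, $n$ roughly counts the cells that supply pairs at lags near $r$. The quantity $k$ is the number of cells at peak intensity that would supply as many pairs as the whole window. If $\lambda\le R$, then C3(a) implies C3(b) with $k=n/R^2$. The setting of Xu et al. (2020) corresponds to $n\asymp k\asymp|D|$.

Condition V says that a peak is visible: a cell with a large expected count is rarely almost empty. It holds whenever $(1+\|\lambda\|_\infty)^4\le M$. For many Cox processes it holds uniformly over all intensities.

**Lemma 3.1.** *Let $X_1$ be a Cox process driven by $\lambda(x)\Lambda(x)$, where $\mathbb E\Lambda(x)=1$ and $\mathbb E\Lambda(x)^{-4}\le M'$ for all $x$. Then V holds with $M=8+192M'$ for every integrable $\lambda$.*

The proof is given in Appendix A. The lemma covers stationary log-Gaussian fields, and shot noise fields with a positive constant added.

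### 3.1. Error bounds for the two estimators

**Theorem 3.1.** *Let $h=n^{-1/(2\beta+1)}$. There are $C$ and $n_0$, depending only on $d,r,\beta,M$, such that the following hold for $n\ge n_0$ and any bounded window.*

*(a) Under C1–C3, $\ \mathbb E|\hat g_2(r)-g(r)|\le C\big(n^{-\beta/(2\beta+1)}+k^{-1/2}\big)$.*

*(b) Under C1, C2, C3(a) and V, $\ \mathbb E|\hat g_3(r)-g(r)|\le Cn^{-\beta/(2\beta+1)}$.*

The proof is given in Appendix A. Part (b) involves no upper bound on the intensity.

### 3.2. Minimax rates

Let $\mathcal P(n,k)$ be the class of laws on $D$ satisfying C1–C3, and let $\mathcal P_V(n,k)$ be the subclass that also satisfies V. For a class $\mathcal P$, define
$$\mathcal R_m(\mathcal P)=\inf_{\hat g}\sup_{\mathcal P}\mathbb E|\hat g-g(r)|,$$
where the infimum is over all estimators based on $X_1,\dots,X_m$. From now on we assume $M\ge M_0$, where $M_0$ is a sufficiently large constant depending only on $d,r,\beta$.

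**Theorem 3.2.** *Fix $m\ge2$ and $\delta>0$. Let $D$ be a cube with $|D|\ge n^{1+\delta}$, and let $1\le k\le n$. For all sufficiently large $n$, with constants that do not depend on $n,k,D$:*

*(a) if $m=2$, then $\ \mathcal R_m(\mathcal P_V(n,k))\asymp n^{-\beta/(2\beta+1)}+k^{-1/2}$;*

*(b) if $m\ge3$, then $\ \mathcal R_m(\mathcal P_V(n,k))\asymp n^{-\beta/(2\beta+1)}$;*

*(c) if $k\ge n^\delta$, then $\ \mathcal R_m(\mathcal P(n,k))\asymp n^{-\beta/(2\beta+1)}+k^{-1/2}$.*

The proof is given in Appendix C, using the construction in Appendix B.

Under V, a third replicate thus improves the rate exactly when $k=o(n^{2\beta/(2\beta+1)})$. Writing $k=n/R^2$, this means $R\gg n^{1/(4\beta+2)}$. For $\beta=2$ it already happens when $R\gg n^{1/10}$. Part (c) shows that V cannot be omitted from part (b).

#### 3.2.1. Why do two replicates fail?

The following informal calculation explains part (a). Suppose that, in a small region, replicate $i$ is a Poisson process with rate $\theta Y_i$. The level $\theta$ is unknown and the $Y_i$ are independent copies of a positive variable $Y$. Within the region the PCF equals $\mathbb EY^2/(\mathbb EY)^2$.

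Give $\theta$ the improper density $\theta^{-a-1}$. The distribution of $(\theta Y_1,\theta Y_2)$ then depends on $Y$ only through the products $\mathbb EY^z\,\mathbb EY^{a-z}$. Tilting the law of $Y$ by $Y^a$ and then replacing $Y$ by $1/Y$ changes these products only by a constant factor. The PCF, however, becomes
$$\mathbb EY^{a-2}\,\mathbb EY^a\big/(\mathbb EY^{a-1})^2,$$
which in general differs from its original value unless $a=2$.

The two models can therefore be distinguished only where the power law is cut off. For $a<2$, the lower cutoff can be hidden in the Poisson noise. The upper cutoff is seen in about $k$ regions, which gives the error $k^{-1/2}$.

### 3.3. Consistency for a fixed intensity

The least favorable laws in Theorem 3.2 vary with $n$. We next consider one law on $\mathbb R^d$, observed on the windows $D_t=[-t,t]^d$, $t=1,2,\dots$. For $0<\alpha<1$ and $\gamma>0$, let $\mathcal G(\alpha,\gamma)$ consist of the laws whose restrictions to $D_t$ satisfy, for all large $t$, conditions C1, C2, V and
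$$\text{C3(a) with } n=|D_t|^\alpha,\qquad \sup_{x\in D_t}\lambda(x)\le|D_t|^\gamma .$$

**Theorem 3.3.** *Use the bandwidth of Theorem 3.1 and let $t\to\infty$.*

*(a) For every $\gamma$, $\hat g_3(r)$ is consistent at every law in $\mathcal G(\alpha,\gamma)$.*

*(b) If $\gamma<\alpha/2$, so is $\hat g_2(r)$.*

*(c) If $\gamma>\alpha/2$, no sequence of estimators based on two replicates is consistent at every law in $\mathcal G(\alpha,\gamma)$. This remains true if the process is known to be a Cox process driven by $\lambda\Lambda$, where $\Lambda$ is one of two specified stationary isotropic fields with a finite range of dependence.*

The proof is given in Appendix C.

## 4. Discussion

Between-replicate pairs remove the intensity from the mean of an estimating function, but they leave its effect on the variance. Under condition V, a third replicate controls that effect. With only two replicates, no estimator improves on the worst-case rate of unweighted pair counts in the setting of Theorem 3.2. This supports the use of the estimating equations of Xu et al. (2020) when $m=2$, and suggests adding weights such as (2.3) when $m\ge3$ and the intensity is strongly peaked.

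Our lower bounds use intensities that vanish between separated regions. They say nothing about intensities known to be bounded away from zero. The proof of Theorem 3.2(a) needs $|D|\ge n^{1+\delta}$, so the case $n\asymp|D|$ remains open, as does the boundary $\gamma=\alpha/2$ in Theorem 3.3. The processes used for Theorem 3.2(c) have translation invariant normalized joint intensities up to order four, but not necessarily beyond. We do not know whether V can be dispensed with when the entire driving field is stationary.

## Appendix A: Proofs of the upper bounds

In all the appendices, $c$ and $C$ are positive constants that may change from line to line. They may depend on the parameters that have been fixed, but not on $n,k,D$ or the unknown law.

*Proof of Lemma 3.1.* We may assume $\lambda(\Delta)>0$. If $N$ is Poisson with mean $s$, then
$$\mathbb E(1+N)^{-4}\le24\,\mathbb E\big[(N+1)(N+2)(N+3)(N+4)\big]^{-1}\le24s^{-4}.$$
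Condition on $\Lambda$ and apply Jensen's inequality with the probability density $\lambda/\lambda(\Delta)$ on $\Delta$. This gives $\mathbb E[\lambda(\Delta)^4(1+N_1(\Delta))^{-4}]\le24M'$. The claim follows from $(x+y)^4\le8(x^4+y^4)$. □

*Proof of Theorem 3.1.* Both parts follow from a bound that is conditional on the weights. Put
$$\mu(dx)=w(x)\lambda(x)\,dx,\qquad q_j(x)=\mu\{y:\|x-y\|\in I_j\},\qquad A_j=\int q_j\,d\mu,$$
$$V_j=\int q_j(x)\Big[1+q_j(x)+\int_{\Delta(x)}q_j\,d\mu\Big]\mu(dx).$$

**Lemma A.1.** *Assume C1, C2, $(2p+1)h\le r/2$ and $\min_jA_j>0$. If $w$ is independent of $(X_1,X_2)$, the estimator $\hat g$ of Section 2.1 satisfies*
$$\mathbb E\big[\,|\hat g-g(r)|\ \big|\ w\big]\le Ch^\beta+C\sum_{j=0}^pV_j^{1/2}/A_j .$$

*Proof.* Condition on $w$. Expand the variances of $S_j$, $T_j(g)$ and $T_j(1)$ according to the number of points shared by two pairs. Since $w^2\le w$, terms with two shared points contribute at most $CA_j$, and terms with one shared point contribute at most $C\int q_j^2\,d\mu$.

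For disjoint pairs $(x,y)$ and $(x',y')$, the integrand for $S_j$ contains the difference bounded in C1. The integrand for $T_j$ contains $g(\|x-x'\|)g(\|y-y'\|)-1$. Both are at most $C(1+\|x-x'\|)^{-d-1}$ in absolute value, because $\|y-y'\|\ge\|x-x'\|-3r$. This kernel is summable over cells, so the disjoint pairs contribute at most $C\sum_\Delta(\int_\Delta q_j\,d\mu)^2$. All three variances are therefore at most $CV_j$.

Since $\mathbb ET_j(1)=A_j$, Markov's inequality shows that the event $\{T_j(1)\ge A_j/2\text{ for all }j\}$ fails with probability at most $C\sum_jV_j^{1/2}/A_j$. The error is then at most $M$. On the event, apply (2.2) to $\hat P-P_0$, noting that $P_0(r)=g(r)$ and
$$T_j(\hat P-P_0)=[S_j-T_j(g)]+T_j(g-P_0).$$
The first term has mean zero and variance at most $CV_j$. The second is at most $Ch^\beta T_j(1)$ in absolute value. Truncation does not increase the error. □

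For part (a), let $R=\|\lambda\|_\infty$. Then $q_j\le CRh$ and $\int_\Delta q_j\,d\mu\le CR^2h$, so $V_j\le CA_j(1+R^2h)$. By C3 and $\lambda\geq\tilde\lambda$, we have $A_j\ge h\max(n,kR^2)$. Hence
$$V_j/A_j^2\le C\big[(nh)^{-1}+k^{-1}\big],$$
and (a) follows.

For part (b), write $w\lambda=\xi\tilde\lambda$, where
$$\xi(x)=\frac{1+\lambda(\Delta(x))}{1+N_3(\Delta(x))}.$$
Condition V gives $\mathbb E\xi(x)^4\le M$. Condition C1 bounds the first four factorial moments of the counts, so $\mathbb E\xi(x)^{-4}\le C$.

Let $\tilde q_j$ and $\tilde A_j$ be defined with $\tilde\lambda$ in place of $w\lambda$. Let $\xi^*(x)$ be the maximum of $\xi$ over the boundedly many cells within distance $2r$ of $\Delta(x)$. Every cell has $\tilde\lambda$-mass at most one. It follows that $q_j\le\xi^*\tilde q_j\le C\xi^*$ and $\int_{\Delta(x)}q_j\,d\mu\le C\xi^*(x)^2$, and thus
$$\mathbb EV_j\le C\int\mathbb E[1+\xi^*(x)^4]\,\tilde q_j(x)\tilde\lambda(x)\,dx\le C\tilde A_j .$$
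The ratio $A_j/\tilde A_j$ is an average of $\xi(x)\xi(y)$ under a deterministic probability measure. The Jensen and Cauchy–Schwarz inequalities give $\mathbb EA_j^{-2}\le C\tilde A_j^{-2}$. Consequently,
$$\mathbb E\big[V_j^{1/2}/A_j\big]\le(\mathbb EV_j)^{1/2}(\mathbb EA_j^{-2})^{1/2}\le C\tilde A_j^{-1/2}\le C(nh)^{-1/2},$$
which proves (b). □

## Appendix B: Two Cox models that are hard to distinguish

A *block* is a ball of radius $r$ centered at a point of $\ell\mathbb Z^d$, where $\ell=4r+\sqrt d(2r+d)+1$. No cell, and no cube of side $2r+d$ in any orientation, meets two blocks. Points in different blocks are more than $2r$ apart.

For finite measures, let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This is at most the total variation norm $\|\mu-\nu\|$. It does not increase under restrictions or Markov kernels. It is subadditive over sums of measures and over products of probability measures.

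### B.1. The driving fields

The fields below are exponentials of Poisson shot noise, as in the Lévy-based models of Hellmund et al. (2008). We choose the grains so that the parameter affects the field on a block only through a common factor.

**Lemma B.1.** *For $1<a<2$ and $|\varepsilon|\le1/2$, there are stationary isotropic fields $Z_\varepsilon$ with a finite range of dependence and the following properties.*

*(i) Their restrictions to different blocks are independent. For any integrable $\theta(\cdot)\ge0$, the Cox process driven by $\theta2^{Z_\varepsilon}$ satisfies C1, C2 and V with a constant depending only on $d,r,\beta$. Its intensity is $\theta$ times a constant that is bounded away from zero and infinity.*

*(ii) On a block $B$, the field $2^{Z_\varepsilon}$ is distributed as $2^\zeta W$. The law of the field $W$ does not depend on $\varepsilon$, and $\int_BW$ has all moments. The variable $\zeta$ is independent of $W$ and is the difference of independent Poisson variables with means $2^{-a/2}(1+\varepsilon)$ and $2^{a/2}(1-\varepsilon)$.*

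*(iii) For $\varepsilon>0$, the corresponding PCFs satisfy*
$$g_\varepsilon(r)-g_{-\varepsilon}(r)\ge2\varepsilon\big(2^{-a/2}-2^{a/2-2}\big)>0.$$

*Proof.* Let $\Theta_s$ be the measure on cubes $O(z+[0,s]^d)$ induced by Lebesgue measure for $z$ and the uniform distribution for the orthogonal matrix $O$. By the trace of such a measure on a set we mean its image under intersection with that set, with empty intersections discarded.

In one dimension and for $s\ge2r$, the trace on $[-r,r]$ is a fixed measure plus $s-2r$ times the unit mass at the whole interval. Take products over coordinates, intersect with the ball $B$ of radius $r$, and average over $O$. This shows that the trace of $\Theta_s$ on $B$ is a polynomial of degree $d$ in $s$, whose leading coefficient is the unit mass $\delta_B$ at the whole ball. Define
$$\Theta^{\rm e}=\sum_{d-j\text{ even}}\frac{\Theta_{2r+j}}{j!(d-j)!},\qquad \Theta^{\rm o}=\sum_{d-j\text{ odd}}\frac{\Theta_{2r+j}}{j!(d-j)!},$$
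where $0\le j\le d$. Taking the $d$th finite difference of the polynomial, we find that the trace of $\Theta^{\rm e}$ equals the trace of $\Theta^{\rm o}$ plus $\delta_B$.

Take two independent Poisson processes of cubes, with intensity measures
$$2^{-a/2}\big[(1+\varepsilon)\Theta^{\rm e}+(1-\varepsilon)\Theta^{\rm o}\big]\quad\text{and}\quad2^{a/2}\big[(1-\varepsilon)\Theta^{\rm e}+(1+\varepsilon)\Theta^{\rm o}\big].$$
Let $Z_\varepsilon(x)$ be the number of cubes of the first process covering $x$, minus the corresponding number for the second. The traces of the two intensity measures on $B$ are those of
$$2^{-a/2}\big[2\Theta^{\rm o}+(1+\varepsilon)\delta_B\big]\quad\text{and}\quad2^{a/2}\big[2\Theta^{\rm o}+(1-\varepsilon)\delta_B\big].$$
This proves (ii).

The cubes have sides at most $2r+d$, which gives the independence assertions. Each positive or negative moment of $2^{Z_\varepsilon(x)}$ is bounded uniformly in $a$ and $\varepsilon$. Hence C1 holds, and V follows from Lemma 3.1.

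Let $\kappa_1(t)$ and $\kappa_2(t)$ be the mean numbers of cubes of the two processes that cover two given points at distance $t$. The Poisson generating functional gives
$$\log g_\varepsilon(t)=\kappa_1(t)+\kappa_2(t)/4.$$
On $[0,2r]$, each $\kappa_i$ is a linear combination of averages of $\prod_{l=1}^d(s-t|u_l|)$ over unit vectors $u$. It is therefore a polynomial with bounded coefficients, which gives C2. Finally, the traces above show that
$$\log g_\varepsilon(r)-\log g_{-\varepsilon}(r)=2\varepsilon(2^{-a/2}-2^{a/2-2}).$$
Since $g_{-\varepsilon}\ge1$, this proves (iii). □

### B.2. The priors for the intensity

We hide the lower cutoff of the power law by matching moments, a standard device in lower bounds for functionals (Lepski et al., 1999).

**Lemma B.2.** *Fix $1<a<2$ and an integer $J_0\ge2$, and let $\rho=\sum_{j\le0}2^{-aj}\delta_{2^j}$. There is $A_0$ such that, for every $A\ge A_0$, some finite positive measure $\nu_A$ on $(0,1]$ has first moment $A$ and the same moments of orders $2,\dots,J_0$ as $\rho$. Its mass is at most $CA^2$.*

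*Proof.* For an integer $j_0\ge J_0$, keep the atoms of $\rho$ with $j>-j_0$, and let $A_0\geq1$ be their first moment. Add the mass $(A-A_0)/\theta_0$ at $\theta_0=2^{-j_0}/A$. The first moment is now $A$. The moments of orders $2,\dots,J_0$ differ from those of $\rho$ by at most $C2^{-(2-a)j_0}$, uniformly in $A$.

Remove these differences, keeping the first moment fixed, by changing the masses at $1,1/2,\dots,2^{1-J_0}$. The changes solve a fixed invertible Vandermonde system. The masses concerned are at least one, so they remain positive if $j_0$ is a large enough constant. □

**Lemma B.3.** *Fix $1<a<2$ and an integer $J\ge1$. There are $C,\tau_0>0$ with the following property. For $0<\tau\le\tau_0$, $0<\varepsilon\le1/2$ and every integer $K\ge0$, there are probability measures $\pi_{\pm\varepsilon}$ on $[0,2^K]$ such that*
$$\pi_{\pm\varepsilon}(\{2^j\})\ge\tau2^{-aj}/C,\qquad0\le j\le K, \tag{B.1}$$
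$$H^2(P_\varepsilon,P_{-\varepsilon})\le C\tau\big(\varepsilon^22^{-aK}+\tau^J\big). \tag{B.2}$$
*Here $P_{\pm\varepsilon}$ is the law of two patterns on a block that, given $\theta\sim\pi_{\pm\varepsilon}$, are independent Cox processes driven by independent copies of $\theta2^{Z_{\pm\varepsilon}}$.*

*Proof.* The definitions below apply to both signs of $\varepsilon$.

*Step 1: an exact symmetry.* Let $s_\varepsilon$ be the mass function of the difference of independent Poisson variables with means $1+\varepsilon$ and $1-\varepsilon$. Writing out the convolutions gives
$$\mathbb P(\zeta=z)=c_\varepsilon2^{-az/2}s_\varepsilon(z),\qquad s_{-\varepsilon}(z)=s_\varepsilon(-z)=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^zs_\varepsilon(z), \tag{B.3}$$
where $c_\varepsilon$ is bounded away from zero and infinity. Define a measure on $\mathbb Z^3$ by
$$
\omega_\varepsilon(j,z_1,z_2)=c_\varepsilon^{-2}2^{-aj}\,\mathbb P(\zeta=z_1)\mathbb P(\zeta=z_2)=2^{-a[j+(z_1+z_2)/2]}s_\varepsilon(z_1)s_\varepsilon(z_2).
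$$
The involution
$$\iota(j,z_1,z_2)=(j+z_1+z_2,\,-z_2,\,-z_1)$$
maps $\omega_\varepsilon$ to $\omega_{-\varepsilon}$ and leaves $(j+z_1,\,j+z_2)$ unchanged.

*Step 2: the lower cutoff.* Let $f$ be a measurable function of two patterns on $B$, with $|f|\le1$, that vanishes when both patterns are empty. Let $\psi(x_1,x_2)$ be its expectation for Cox processes driven by $x_1W_1$ and $x_2W_2$, where $W_1,W_2$ are independent copies of $W$.

For a Poisson process $Y$ with finite intensity measure $x\mu$ and a bounded function $F$,
$$\frac{d}{dx}\mathbb EF(Y)=\int\mathbb E[F(Y\cup\{u\})-F(Y)]\,\mu(du).$$
Iterating this identity shows that each partial derivative of $\psi$ is bounded on $[0,\infty)^2$, uniformly in $f$. As $\psi(0)=0$, the function $\psi^\circ(x)=\psi(x)-x\cdot\nabla\psi(0)$ is bounded in absolute value by $C\min(\|x\|,\|x\|^2)$. Since $1<a<2$, the series
$$\Phi(f)=\sum_{j,z_1,z_2}\omega_\varepsilon(j,z_1,z_2)\,\psi^\circ(2^{j+z_1},2^{j+z_2})$$
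converges absolutely. By Step 1, it has the same value for $\varepsilon$ and $-\varepsilon$.

Let $\zeta_1,\zeta_2$ be independent copies of $\zeta$, and put
$$\phi_\varepsilon(\theta)=\mathbb E\psi(\theta2^{\zeta_1},\theta2^{\zeta_2}),\qquad\phi^\circ_\varepsilon(\theta)=\phi_\varepsilon(\theta)-\theta\phi_\varepsilon'(0).$$
Each derivative of $\phi_\varepsilon$ is bounded uniformly in $f$ and $\varepsilon$, and $\Phi(f)=c_\varepsilon^{-2}\sum_j2^{-aj}\phi^\circ_\varepsilon(2^j)$. Also $\phi'_\varepsilon(0)=u_\varepsilon L(f)$, where $u_\varepsilon=\mathbb E2^\zeta$ and $L(f)=(\partial_1+\partial_2)\psi(0)$ does not depend on $\varepsilon$.

Apply Lemma B.2 with $J_0=2J+1$. For a sufficiently large constant $A^*$, the equation
$$c_\varepsilon^{-2}u_\varepsilon\Big(A_\varepsilon+\sum_{j\ge1}2^{(1-a)j}\Big)=A^*$$
defines $A_\varepsilon\in[A_0,C]$ for all $|\varepsilon|\le1/2$. Choose an integer $K'\ge1$ such that $T=2^{-K'}$ lies in $(\sqrt\tau/2,\sqrt\tau]$. Let $\nu^T_\varepsilon$ be the image of $\nu_{A_\varepsilon}$ under multiplication by $T$, and define
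$$\varpi_\varepsilon=c_\varepsilon^{-2}\Big(\sum_{j>-K'}2^{-aj}\delta_{2^j}+T^{-a}\nu_\varepsilon^T\Big).$$
This measure has mass at most $C\tau^{-a/2}$. The formula $Q_\varepsilon(f)=\int\phi_\varepsilon\,d\varpi_\varepsilon$ defines a finite measure on pairs of patterns that are not both empty. Separating the linear part of $\phi_\varepsilon$ gives
$$Q_\varepsilon(f)=\Phi(f)+T^{1-a}A^*L(f)+c_\varepsilon^{-2}T^{-a}\int\phi_\varepsilon^\circ(T\theta)\,(\nu_{A_\varepsilon}-\rho)(d\theta).$$
The first two terms agree for $\pm\varepsilon$. By Taylor's formula and the matched moments, the last term is $O(T^{J_0+1-a})=O(\tau^J)$, uniformly in $f$. Hence
$$\|Q_\varepsilon-Q_{-\varepsilon}\|\le C\tau^J. \tag{B.4}$$

*Step 3: the upper cutoff.* Let $\pi_\varepsilon$ equal $\tau\varpi_\varepsilon$ on $(0,2^K]$, with the remaining mass at zero. For small $\tau_0$, that remaining mass is at least $1/2$. Property (B.1) is immediate.

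For $U\subset\mathbb Z^3$, let $Q_\varepsilon[U]$ be the measure given by $f\mapsto\sum_U\omega_\varepsilon(j,z_1,z_2)\psi(2^{j+z_1},2^{j+z_2})$. Write $y=z_1+z_2$ and consider the disjoint sets
$$U_1=\{j>K\},\qquad U_2=\{-K'<j\le K<j+y\},\qquad U_3=\{j\le-K',\ K<j+y\}.$$
Their union $U=U_1\cup\iota(U_1)$ has finite measure and is invariant under $\iota$. Therefore $Q_\varepsilon[U]=Q_{-\varepsilon}[U]$. Markov's inequality applied to $2^{(J_0+1)(\zeta_1+\zeta_2)}$ gives
$$\omega_{\pm\varepsilon}(U_3)\le C\sum_{j\le-K'}2^{(J_0+1-a)j}\le C\tau^J.$$

Away from the pair of empty patterns, we have
$$P_\varepsilon=\tau\big(\Gamma_\varepsilon+Q_\varepsilon[U_2]\big),\qquad\Gamma_\varepsilon=Q_\varepsilon-Q_\varepsilon[U_1\cup U_2].$$
The measure $\Gamma_\varepsilon$ is positive because $Q_\varepsilon\ge Q_\varepsilon[\{j>-K'\}]$. It equals $Q_\varepsilon-Q_\varepsilon[U]+Q_\varepsilon[U_3]$, so (B.4) yields $\|\Gamma_\varepsilon-\Gamma_{-\varepsilon}\|\le C\tau^J$.

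Now take $\varepsilon>0$. On $U_2$ we have $y\ge1$, and (B.3) gives $0\le1-\omega_{-\varepsilon}/\omega_\varepsilon\le2\varepsilon y$. Since $\iota(U_2)\subset U_1$,
$$\sum_{U_2}y^2\omega_\varepsilon\le\sum_{U_1}y^2\omega_{-\varepsilon}\le C2^{-aK}.$$
It follows that
$$H^2(Q_\varepsilon[U_2],Q_{-\varepsilon}[U_2])\le C\varepsilon^22^{-aK},\qquad\|Q_\varepsilon[U_2]-Q_{-\varepsilon}[U_2]\|\le C\varepsilon2^{-aK}.$$
By subadditivity, the outcomes other than the empty pair contribute at most the right side of (B.2). The two probabilities of the empty pair are at least $1/2$ and differ by at most $C\tau(\tau^J+\varepsilon2^{-aK})$. Their contribution is at most the square of this difference, which completes the proof. □

## Appendix C: Proofs of Theorems 3.2 and 3.3

We use two observations. First, suppose that $\lambda$ is constant on each block and zero elsewhere. For a block $B$, we have $A_{1_B}(I)\ge c|I|$ for all intervals $I\subset[r/2,3r/2]$. Hence, given $c'>0$, there is $C'$ such that C3(a) holds if $\lambda\ge c'$ on at least $C'n$ blocks, and C3(b) holds if $\lambda\ge c'\|\lambda\|_\infty$ on at least $C'k$ blocks.

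Second, consider two priors on laws, under which $g(r)$ takes two constant values a distance $s$ apart. Suppose that each prior gives probability at least $0.9$ to a class $\mathcal P$, and that the two marginal laws of the data satisfy $H^2\le1/4$. Then
$$\mathcal R_m(\mathcal P)\ge s/20. \tag{C.1}$$
This is the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Indeed, the two marginal probabilities of an error of at least $s/2$ sum to at least $1-H\geq1/2$. Some law in $\mathcal P$ therefore gives this event probability at least $0.15$.

*Proof of Theorem 3.2.* The upper bounds follow from Theorem 3.1. It suffices to establish each term of the lower bounds separately.

**The term $n^{-\beta/(2\beta+1)}$ in (a), (b) and (c).** Take $\lambda=1$ on $\lceil Cn\rceil$ blocks and zero elsewhere, so that C3 and V hold. We compare the Poisson process with a Gauss–Poisson process (Newman, 1970). Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For small $h$, put
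$$b(x,y)=h^\beta\chi\big((\|x-y\|-r)/h\big),\qquad\bar b(x)=\int_Bb(x,y)\,dy\le Ch^{\beta+1}.$$
Independently on each block $B$, superpose a Poisson process of single points with intensity $1-\bar b$ and an independent Poisson process of unordered pairs with intensity $b$. The result has intensity one. Its joint intensities are sums, over partial matchings of the arguments, of products of $b$. In particular $g=1+b$, and C1 holds. Condition C2 holds with $P_0=1+h^\beta$ and constant $2^\beta$.

Let $\eta=\frac12\int_B\bar b$ be the mean number of pairs in a block. The event that at least two pairs occur has probability at most $\eta^2$. The rest of the law has the density
$$L(X)=e^\eta\Big[\prod_{x\in X}(1-\bar b(x))+\sum_{\{x,y\}\subset X}b(x,y)\prod_{z\in X\setminus\{x,y\}}(1-\bar b(z))\Big]$$
with respect to the unit Poisson process. With $Y=\sum_{\{x,y\}\subset X}b(x,y)$, we have
$$|L-1|\le Ch^{\beta+1}(1+\#X)+CY.$$
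Under the Poisson law, $\mathbb EY^2=\frac12\iint b^2+\int\bar b^2+\eta^2\le Ch^{2\beta+1}$. For one block and one replicate, it follows that $H^2\le\eta^2+\mathbb E(L-1)^2\le Ch^{2\beta+1}$. For all the data, $H^2\le Cmnh^{2\beta+1}$. Taking $h=cn^{-1/(2\beta+1)}$ in (C.1) gives the claim.

**The term $k^{-1/2}$ in (a).** Let $N_D\ge cn^{1+\delta}$ be the number of blocks contained in $D$. Apply Lemma B.3 with
$$a=\tfrac32,\qquad J>1/\delta,\qquad\tau=\frac{C_1n}{N_D},\qquad K=\Big\lfloor\frac{\log_2(n/k)}a\Big\rfloor,\qquad\varepsilon=c_1k^{-1/2}.$$
Then $k\le n2^{-aK}\le4k$, and $n\tau^J\to0$. Draw the levels of the blocks independently from $\pi_{\pm\varepsilon}$, set $\theta=0$ elsewhere, and use the field $Z_{\pm\varepsilon}$.

By (B.1), the numbers of blocks with levels $1$ and $2^K$ are binomial with means at least $C_1n/C$ and $C_1k/C$. For a large constant $C_1$, Chebyshev's inequality and Lemma B.1(i) show that each prior gives probability at least $0.9$ to $\mathcal P_V(n,k)$. By (B.2) and independence over blocks, the marginal laws satisfy
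$$H^2\le CC_1(4c_1^2+n\tau^J)\le1/4$$
for small $c_1$ and large $n$. The claim follows from Lemma B.1(iii) and (C.1).

**The term $k^{-1/2}$ in (c).** For a distribution $F$ on $[0,\infty)$, say that a block has type $F$ if each replicate on it is a Poisson process with a constant rate drawn from $F$. The rates are independent over blocks and replicates. We construct types at finitely many levels, so that the difference between the two hypotheses at one level is cancelled at the next. The construction uses the representation of symmetric measures as signed mixtures of product measures; see Kerns and Székely (2006).

*Step 1: the types.* Let $e_0,\dots,e_4$ be the signed measures on $\{1,\dots,5\}$ with $\int x^i\,de_j=1(i=j)$ for $0\le i,j\le4$. Put $v_j=(1^j+\dots+5^j)/10$ and
$$G^\varepsilon(t)=\frac t2e_0+\sum_{j=1}^4v_jt^je_j+\varepsilon t^2e_2 .$$
The measure $G^0(1)$ gives mass $1/10$ to each point. Fix $\varepsilon_0>0$ and distinct $t_0,\dots,t_{4m}\in[1/2,3/2]$ such that all masses of $G^\varepsilon(t_i)$ are at least $1/20$ for $0\le\varepsilon\le\varepsilon_0$.

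Let $L=1+\lceil2/\delta\rceil$ and $\theta_l=n^{2(l-1)}$. Define $\Omega_0=\{0\}$ and $\Omega_l=\Omega_{l-1}\cup\{\theta_l,2\theta_l,\dots,5\theta_l\}$ for $1\le l\le L$. For a probability measure $\sigma$ on $\Omega_{l-1}$, set
$$F_l^\varepsilon(\sigma,t)=(1-t/2)\sigma+G_l^\varepsilon(t),$$
where $G_l^\varepsilon(t)$ is the image of $G^\varepsilon(t)$ under multiplication by $\theta_l$. This is a probability measure when $t=t_i$.

The product $F_l^0(\sigma,t)^{\otimes m}$ is a polynomial in $t$ of degree at most $4m$, and it equals $\sigma^{\otimes m}$ at $t=0$. Lagrange extrapolation therefore gives fixed real coefficients $a_i$ such that
$$\sigma^{\otimes m}=\sum_{i=0}^{4m}a_iF_l^0(\sigma,t_i)^{\otimes m}. \tag{C.2}$$
The products $\sigma^{\otimes m}$ span the symmetric signed measures on $\Omega_{l-1}^m$, because a homogeneous polynomial that vanishes on the simplex is zero. Choose a basis among them, with masses that do not depend on $n$. Let $F^\varepsilon_{l,\kappa}$ enumerate the measures $F_l^\varepsilon(\sigma,t_i)$ with $\sigma^{\otimes m}$ in this basis. By (C.2), every symmetric signed measure $E$ on $\Omega_{l-1}^m$ can be written as
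$$E=\sum_\kappa b_\kappa(F^0_{l,\kappa})^{\otimes m},\qquad|b_\kappa|\le C\|E\|. \tag{C.3}$$

*Step 2: cancellation.* For positive numbers $n_1,\dots,n_L$, put $E_0=0$ and
$$E_l=n_l\sum_\kappa\big[(F^\varepsilon_{l,\kappa})^{\otimes m}-(F^0_{l,\kappa})^{\otimes m}\big].$$
The lower bound $1/20$ on the masses implies the pointwise bound
$$|E_l|\le C\varepsilon n_l\sum_\kappa(F^\varepsilon_{l,\kappa})^{\otimes m}. \tag{C.4}$$
Expand $E_{l-1}$ as in (C.3), with coefficients $b_{l,\kappa}$. Then $b_{1,\kappa}=0$, and $|b_{l,\kappa}|\le C_2\varepsilon n_{l-1}/2$ for $l\ge2$ and a constant $C_2$. Choose
$$\varepsilon=c_1k^{-1/2},\qquad n_l=C_1\max\{k,\ n(C_2\varepsilon)^{l-1}\},$$
where $c_1\le\min(\varepsilon_0,1/C_2)$. Then $|b_{l,\kappa}|\le n_l/2$ and $n_1=C_1n$. Also $n_L=C_1k$, since $k\geq n^\delta$ gives $(C_2\varepsilon)^{L-1}\le1/n$.

The positive measures
$$\Pi^\varepsilon=\sum_{l,\kappa}n_l(F^\varepsilon_{l,\kappa})^{\otimes m},\qquad\Pi^0=\sum_{l,\kappa}(n_l+b_{l,\kappa})(F^0_{l,\kappa})^{\otimes m}$$
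satisfy $\Pi^\varepsilon-\Pi^0=\sum_l(E_l-E_{l-1})=E_L$. In particular they have the same mass $n_*$, with $C_1n\le n_*\le CC_1n$. By (C.4),
$$H^2(\Pi^\varepsilon,\Pi^0)\le\int(dE_L/d\Pi^\varepsilon)^2\,d\Pi^\varepsilon\le C\varepsilon^2n_L=CC_1c_1^2 .$$
Under each hypothesis, assign types independently to $\lceil n_*\rceil$ blocks, with probabilities proportional to the displayed coefficients. The vector of $m$ rates in a block then has law $\Pi^\varepsilon/n_*$ or $\Pi^0/n_*$. The marginal laws of the data therefore satisfy $H^2\le CC_1c_1^2$.

*Step 3: membership in the class.* In each type, replace $G^\varepsilon(t)$ by
$$G^\varepsilon(t)-(1-t/2)\sum_{j=1}^4\Big[\int(x/\theta_l)^j\,\sigma(dx)\Big]e_j ,$$
and do the same for $\varepsilon=0$. Each integral is at most $5/n^2$. This preserves the total mass and, for large $n$, positivity. It changes each marginal law of the data by $O(1/n)$ in total variation.

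The $j$th moment of a corrected type is exactly $[v_j+\varepsilon1(j=2)](t\theta_l)^j$ for $j=1,\dots,4$. Hence $g=(v_2+\varepsilon)/v_1^2$ on $[0,2r]$ and $g=1$ at larger lags. The functions $g^{(3)}$ and $g^{(4)}$ are bounded, factorize over blocks, and depend only on which arguments share a block. Thus C1 and C2 hold.

All the chosen blocks have $\lambda\ge c$, and those of level $L$ have $\lambda\ge c\|\lambda\|_\infty$. The number of the latter is binomial with mean at least $C_1k/2$. Choose $C_1$ so large that C3 holds with probability at least $0.9$, and then $c_1$ so small that $H^2\le1/4$ for large $n$. The two values of $g(r)$ differ by $\varepsilon/v_1^2$, and (C.1) completes the proof. □

*Proof of Theorem 3.3.* Parts (a) and (b) follow from Theorem 3.1, because C3(b) holds with $k=|D_t|^{\alpha-2\gamma}$.

For (c), choose $\alpha'\in(\alpha,1)$, $\gamma'\in(0,\gamma)$ and $a\in(1,2)$ with $a\gamma'>\alpha'$. This is possible since $2\gamma>\alpha$. Choose $J$ with $(J+1)(1-\alpha')>1$, and let $\varepsilon=1/2$. For each block whose center $x$ satisfies $\|x\|\ge t_*$, draw a level independently from the prior of Lemma B.3 with
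$$\tau=\|x\|^{d(\alpha'-1)},\qquad K=\lfloor d\gamma'\log_2\|x\|\rfloor .$$
Set $\theta=0$ elsewhere. For every $t$, the two marginal laws of the data on $D_t$ satisfy
$$H^2\le C\sum_{x\in\ell\mathbb Z^d,\ \|x\|\ge t_*}\Big(\|x\|^{d(\alpha'-1-a\gamma')}+\|x\|^{d(\alpha'-1)(J+1)}\Big).$$
The series converges, so the bound is at most $1/4$ for a large constant $t_*$.

Under either prior, $\lambda\le C|D_t|^{\gamma'}$ on $D_t$. By (B.1) and the strong law for independent indicators, almost surely $D_t$ contains at least $c|D_t|^{\alpha'}$ blocks of level one for all large $t$. Both priors are therefore concentrated on $\mathcal G(\alpha,\gamma)$.

Suppose that a sequence of estimators were consistent at all the laws in $\mathcal G(\alpha,\gamma)$ driven by these two fields. By dominated convergence, it would converge in probability to $g_{1/2}(r)$ under one marginal law and to $g_{-1/2}(r)$ under the other. These values differ by Lemma B.1(iii), which contradicts $H^2\le1/4$. □
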